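# SHARP LIMITS ON THE ALPHABET SIZE IN SIMULATOR-BASED ESTIMATION WITH THE JENSEN–SHANNON DIVERGENCE AND OTHER ϕ-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

We determine how many categories $k$ a model can have before the estimate minimizing the expected Jensen–Shannon divergence between $n$ observed and $N$ simulated data points ceases to be asymptotically equivalent to the maximum likelihood estimate. The models are smooth, identifiable and of fixed dimension, all category probabilities are of order $1/k$, and the weight $\pi$ stays away from 0 and 1. Equivalence holds in all such models if and only if
$$k\,|\pi/n-(1-\pi)/N|+k^2/N^2=o(n^{-1/2}).$$
Thus exact probabilities allow $k=o(n^{1/2})$, the choice $N=n$, $\pi=1/2$ allows $k=o(n^{3/4})$, and no $N$ allows more. For $N=n$ we also find the optimal order over all ϕ-divergences. The triangular discrimination allows $k\le cn/\ln n$. For $k\ge Cn/\ln n$ there is a one-parameter model in which no ϕ-divergence, even one depending on $n$, gives a uniformly $\sqrt n$-consistent estimate.

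*Keywords:* likelihood-free inference, minimum divergence estimate, large alphabets, triangular discrimination, asymptotic efficiency

*Classification:* 62B10, 62F12, 62H17

## 1. INTRODUCTION

### 1.1. Background: Simulator-based estimation with many categories

When a categorical model can be simulated but its likelihood cannot be evaluated, one may fit it by comparing observed and simulated relative frequencies. Corander, Remes and Koski [5] use the Jensen–Shannon divergence (JSD) for this comparison. For a fixed alphabet and exactly known probabilities they prove that the minimum JSD estimate is consistent and approaches the maximum likelihood estimate (MLE).

Their experiments show a bias that they expect to matter on large alphabets [5, Section 6]. They also propose averaging the JSD over simulated samples of the same size as the data [5, Eqn. (67)], and postpone the analysis of this criterion. The sequels [4, 6] study the expected JSD, again on a fixed alphabet.

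We ask how far these results extend when the alphabet grows. For the regular models of Section 2.3, equivalence to the MLE at the scale $n^{-1/2}$ is governed by the following table.

| Divergence | Simulated sample size | Range of equivalence |
|---|---|---|
| JSD, fixed $\pi$ | $N=\infty$ (exact probabilities) | exactly $k=o(n^{1/2})$ |
| JSD, $\pi=1/2$ | $N=n$ | exactly $k=o(n^{3/4})$ |
| JSD, $\pi$ away from 0 and 1 | any $N$ | at most $k=o(n^{3/4})$ |
| triangular discrimination | $N=n$ | at least $k\le cn/\ln n$ |
| any ϕ-divergence | $N=n$ | at most $k\le Cn/\ln n$ |

The first two rows show that enlarging the simulated samples can destroy efficiency. The reason is that simulation noise, in the right amount, cancels the leading bias caused by the noise in the data. All the negative results occur in the fragile site model of [5, Example 4.4], where the MLE is a rescaled binomial proportion.

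### 1.2. Minimum divergence estimates and plug-in bias

For fixed $k$, the efficiency of minimum ϕ-divergence estimates is classical [9, 11]. A bias that grows with the number of fitted moments is also familiar [12], so the first row of the table is to be expected. Our contribution lies in the other rows and in the exact dependence on $N$. Minimum expected distance estimates are studied in [1]. Nickl and Pötscher [13] obtain efficient simulation-based estimates from splines, with a data sieve of dimension $o(n^{1/2})$ and $N/n\to\infty$. Kelly et al. [8] show that the JSD rule for classification can fail when $k$ is of order $n$.

Several ingredients are borrowed. The cancellation for the JSD is related to the entropy expansions of Miller [10] and Harris [7], whose first-order term depends only on the support size. The exact conditional mean used for the triangular discrimination is the multinomial version of an identity behind the closeness test of Chan et al. [3]. Complex-analytic bounds for binomial transforms, similar in spirit to Section 6, appear in [14].

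### 1.3. Organization of the paper

Section 2 contains the definitions. Section 3 reduces the comparison with the MLE to the study of one function of one variable. The JSD is treated in Section 4, and symmetric divergences in Section 5. Section 6 proves the lower bound for all ϕ-divergences.

## 2. DIVERGENCES, ESTIMATES AND MODELS

### 2.1. ϕ-divergences

A divergence function $\phi$ is convex on $(0,\infty)$, strictly convex at 1, and has $\phi(1)=0$. Put $\phi(0)=\lim_{x\downarrow0}\phi(x)$ and $\phi^*(0)=\lim_{x\to\infty}\phi(x)/x$. For distributions on $k\ge3$ categories,
$$D_\phi(P,Q)=\sum_{i=1}^k\gamma(p_i,q_i),\qquad \gamma(a,b)=b\,\phi(a/b),\qquad\gamma(a,0)=a\,\phi^*(0).$$
We write $V(P,Q)=\sum_i|p_i-q_i|$. Adding a multiple of $x-1$ to $\phi$, or multiplying $\phi$ by a positive number, does not change the estimates below.

**Definition 2.1.** A divergence function, normalized by $\phi'(1)=0$ and $\phi''(1)=1$, is *smooth* if $\psi(x):=x\phi'(x)-\phi(x)$ extends to a $C^2$ function on $[0,\infty)$ with
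$$0\le\psi'(x)\le K/(1+x),\qquad|\psi''(x)|\le K/(1+x)^2 .$$
If $\phi$ depends on $n$, the constant $K$ must not.

Up to a shift of the argument, $\psi$ is the residual adjustment function of [9]. Put $\chi(x)=x\psi'(x)$. Then $\psi(1)=0$, $\chi(1)=1$ and $0\le\chi(x)\le K\min\{1,\sqrt x\}$. Both $\psi$ and $\chi$ are Lipschitz in $x$ and in $\ln x$. Also $\phi(0)+\phi^*(0)<\infty$.

With $\tau=1-\pi$, the JSD is
$$D_{\rm JS}(P,Q)=\pi D_{\rm KL}(P,\pi P+\tau Q)+\tau D_{\rm KL}(Q,\pi P+\tau Q).$$
After division by $\pi\tau$ it has
$$\psi(x)=\pi^{-1}\ln(\pi x+\tau).\tag{1}$$
It is therefore smooth as long as $\pi$ stays away from 0 and 1.

### 2.2. The simulator-based estimate

The data are $n$ i.i.d. draws from $P_{\theta_o}$, with counts $n_i$ and empirical distribution $\widehat P_n=(\widehat p_i)$. Let $\widehat Q_\theta$ be the empirical distribution of $N$ independent simulations from $P_\theta$. For $N=\infty$ put $\widehat Q_\theta=P_\theta$. We study any minimizer $\widetilde\theta_n$ of
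$$J(\theta)=E\big[D_\phi(\widehat P_n,\widehat Q_\theta)\mid\widehat P_n\big].\tag{2}$$
For the JSD and $N=\infty$, this is the estimate (57) of [5]. For $N=n$, (2) is the limit of the average (67) of [5] over many simulated samples.

The MLE is denoted by $\widehat\theta_n$. We call $\widetilde\theta_n$ *consistent* if $\widetilde\theta_n-\theta_o=o_P(1)$, and *equivalent to the MLE* if $\widetilde\theta_n-\widehat\theta_n=o_P(n^{-1/2})$.

### 2.3. Regular models

The quantities $k,N,\pi,\theta_o$ and the model may all depend on $n$.

**Definition 2.2.** Let $\Theta\subset\mathbb R^d$ be a fixed compact convex set, and let $\theta_o$ stay in a fixed compact subset of its interior. A sequence of models is *regular* if, for some $K$ and all $n,i,\theta,\theta'$:

1. $1/K\le kp_i(\theta)\le K$, and $kp_i(\cdot)$ has continuous derivatives up to order three, bounded by $K$;
2. $V(P_\theta,P_{\theta'})\ge|\theta-\theta'|/K$.

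By the Cauchy–Schwarz inequality, the eigenvalues of the Fisher information $I=I(\theta_o)$ then stay away from 0 and $\infty$. All category probabilities lie in
$$\mathcal Q=\{p:\ 1/K\le kp\le K,\ p\le1-1/(2K)\}.$$
Below, $c$ and $C$ denote positive constants independent of $n$.

**Example 2.3.** Let $k_1=\lfloor k/3\rfloor$, $k_2=k-k_1$ and $\beta=k_1/k_2\in[1/4,1/2]$. The fragile site model [5, Eqn. (47)], with a rescaled parameter, is
$$p_i(\theta)=\frac\theta k\quad(i\le k_1),\qquad p_i(\theta)=\frac{1+\beta(1-\theta)}k\quad(i>k_1).\tag{3}$$
It is regular on $\Theta=[\eta,1-\eta]$ for each fixed $\eta\in(0,1/8]$. Its MLE is $\sqrt n$-consistent whatever $k$ is. We call $i\le k_1$ the first block and $i>k_1$ the second block.

## 3. THE DISTANCE FROM THE MAXIMUM LIKELIHOOD ESTIMATE

In this section $\phi$ is smooth, the models are regular, and $\epsilon:=k/n+k/N$.

### 3.1. The derivative of the expected divergence

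For $B\sim{\rm Bin}(M,q)$ and $B'\sim{\rm Bin}(M-1,q)$ we use the standard facts
$$\frac d{dq}Ef(B)=M\,E[f(B'+1)-f(B')],\qquad E(B+1)^{-j}\le\frac{j!}{((M+1)q)^j}.\tag{4}$$
We also use the Efron–Stein inequality [2, Theorem 3.1]. It states that ${\rm Var}f\le\sum_lE(f-f_l)^2$ if $f$ is a function of independent variables and $f_l$ does not depend on the $l$th one.

Let $Y'\sim{\rm Bin}(N-1,q)$, $Y''\sim{\rm Bin}(N-2,q)$, and let $U,U'$ be uniform on $(0,1)$, all independent. Put
$$Z_q=(Y'+U)/N,\qquad W_q=(Y''+U+U')/N,$$
with $Z_q=W_q=q$ if $N=\infty$. Since $\partial_b\gamma(a,b)=-\psi(a/b)$, (4) gives
$$\nabla J(\theta)=-\sum_iG(\widehat p_i,p_i(\theta))\nabla p_i(\theta),\qquad G(a,q):=E\,\psi(a/Z_q),\tag{5}$$
and, for $N\ge2$,
$$q\,\partial_qG(a,q)=-(1-1/N)\,E\big[\chi(a/W_q)\,q/W_q\big].\tag{6}$$

For integers $y\ge0$ we have $E(y+U)^{-1/2}\le2(y+1)^{-1/2}$ and $E(y+U+U')^{-3/2}\le C(y+1)^{-3/2}$. Hence (4) and Jensen's inequality give
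$$E(q/Z_q)^{1/2}\le2\quad(N\ge1),\qquad E(q/W_q)^{3/2}\le C\quad(N\ge2).\tag{7}$$
If $\epsilon\le1$ and $q\in\mathcal Q$, the usual binomial moment bounds give
$$E|Z_q/q-1|^j+E|W_q/q-1|^j\le C_j\,\epsilon^{j/2}.\tag{8}$$

**Lemma 3.1.** Suppose $\epsilon\to0$. Uniformly in $p,q\in\mathcal Q$ and $a\ge0$,
$$|G(a,q)-\psi(p/q)|+|q\,\partial_qG(a,q)+\chi(p/q)|\le C(\sqrt\epsilon+k|a-p|).\tag{9}$$
Moreover, if $\delta_p(j)=G((j+1)/n,p)-G(j/n,p)$ and $X'\sim{\rm Bin}(n-1,p)$, then uniformly in $p\in\mathcal Q$
$$E\big(np\,\delta_p(X')-1\big)^2\to0.\tag{10}$$

*Proof.* We have $|\ln y|\le C|y-1|(1+y^{-1/4})$. By (7), (8) and Hölder's inequality, each of $E|\ln(Z_q/q)|$, $E|\ln(W_q/q)|$ and $E|q/W_q-1|$ is $O(\sqrt\epsilon)$. The Lipschitz property in $\ln x$ and the boundedness of $\chi$ allow us to replace $Z_q,W_q$ by $q$ in (5) and (6), at a cost $O(\sqrt\epsilon)$. The Lipschitz property in $x$ then gives (9).

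For (10), write
$$\delta_p(j)=\int_j^{j+1}E\,\chi\Big(\frac v{nZ_p}\Big)\frac{dv}v .$$
The expectation inside equals $\chi(v/(np))+O(\sqrt\epsilon)$, and $X'/(np)\to1$ in probability. So $np\,\delta_p(X')\to1$ in probability. The bound $\chi(x)\le K\min\{1,\sqrt x\}$ and (7) give $0\le\delta_p(j)\le C/(j+1)$ for all $j\ge0$. By (4), $np\,\delta_p(X')$ is bounded in $L^4$, and (10) follows. □

### 3.2. An expansion of the estimate

For $X\sim{\rm Bin}(n,p)$ define
$$g(p)=E\,G(X/n,p),\qquad b_n=\sum_ig(p_i(\theta_o))\,\nabla p_i(\theta_o).\tag{11}$$
As $\sum_i\nabla p_i=0$, adding a constant to $g$ does not change $b_n$.

**Proposition 3.2.** If $\epsilon\to0$, then $\widetilde\theta_n$ is consistent and
$$\widetilde\theta_n-\widehat\theta_n=I^{-1}b_n+o_P(n^{-1/2}+|b_n|).\tag{12}$$

*Proof.* Write $p_i=p_i(\theta_o)$ and $\Phi(\theta)=D_\phi(P_{\theta_o},P_\theta)$. Summing (9) over the categories, and using $E\,V(\widehat P_n,P_{\theta_o})\le\sqrt{k/n}$, we obtain
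$$\sup_\theta\big(|\nabla J-\nabla\Phi|+|\nabla^2J-\nabla^2\Phi|\big)\le C\big(\sqrt\epsilon+V(\widehat P_n,P_{\theta_o})\big)=O_P(\sqrt\epsilon).\tag{13}$$
On $[K^{-2},K^2]$ we have $\phi(x)\ge c(x-1)^2$. Hence $\Phi(\theta)\ge cV(P_{\theta_o},P_\theta)^2\ge c|\theta-\theta_o|^2$, and
$$J(\theta)-J(\theta_o)\ge c|\theta-\theta_o|^2-O_P(\sqrt\epsilon)\,|\theta-\theta_o|.\tag{14}$$
This proves consistency.

With probability tending to one, $\widetilde\theta_n$ is therefore an interior point and $\nabla J(\widetilde\theta_n)=0$. Since $\nabla^2\Phi(\theta)=I+O(|\theta-\theta_o|)$, (13) yields
$$\widetilde\theta_n-\theta_o=-(I^{-1}+o_P(1))\nabla J(\theta_o).$$
The same argument applies to the MLE, for which $G(a,q)=a/q-1$, $\psi(x)=x-1$, $\chi(x)=x$, and (9) is immediate. It gives
$$\widehat\theta_n-\theta_o=(I^{-1}+o_P(1))\,\sigma_n,\qquad\sigma_n=\sum_i\frac{\widehat p_i}{p_i}\nabla p_i=O_P(n^{-1/2}).$$

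The difference $-\nabla J(\theta_o)-\sigma_n$ has mean $b_n$. Deleting one observation from the counts changes a single summand. So the Efron–Stein inequality bounds the sum of the variances of its coordinates by
$$\frac1n\sum_i\frac{|\nabla p_i|^2}{p_i}\,E\big(np_i\,\delta_{p_i}(X_i')-1\big)^2,\qquad X_i'\sim{\rm Bin}(n-1,p_i).$$
This is $o(1/n)$ by (10), and (12) follows. □

In the model (3), let $\overline G_1(\theta)$ and $\overline G_2(\theta)$ be the averages of $G(\widehat p_i,p_i(\theta))$ over the two blocks. Then
$$-J'=\frac{k_1}k(\overline G_1-\overline G_2),\qquad b_n=\frac{k_1}k\big[g(p_1(\theta_o))-g(p_k(\theta_o))\big].\tag{15}$$

## 4. EXACT THRESHOLDS FOR THE JENSEN–SHANNON DIVERGENCE

Throughout this section $\pi$ stays in a compact subset of $(0,1)$, and $N\in\{1,2,\dots,\infty\}$ is arbitrary. Put
$$A=\frac12\Big(\frac\tau N-\frac\pi n\Big),\qquad B=\frac{2-\pi}{12N^2},\qquad\Delta_n=k\Big|\frac\pi n-\frac\tau N\Big|+\frac{k^2}{N^2}.$$
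Note that $\Delta_n\to0$ if and only if $\epsilon\to0$, and that $\epsilon^2\le C\Delta_n$ when $\epsilon\le1$.

### 4.1. Large expected counts

**Lemma 4.1.** If $\epsilon\to0$, there are numbers $c_n$ such that, uniformly in $p\in\mathcal Q$,
$$g(p)=c_n+\frac Ap+\frac B{p^2}+O\big(\sqrt\epsilon\,\Delta_n+1/n\big).$$

*Proof.* Let $\xi=(\pi X/n+\tau Z_p)/p-1$. By (1),
$$\pi g(p)=E\ln(1+\xi)-E\ln(Z_p/p).\tag{16}$$
Put $s=1/(np)$, $t=1/(Np)$ and $v=\pi^2s+\tau^2t$. Addition of the cumulants of $X$, $Y'$ and $U$ gives, with errors $O(p\epsilon^2+\epsilon^3)$,
$$E\xi=\frac{\tau t}2-\frac\tau N,\qquad E\xi^2=v-\frac{\pi^2}n-\frac{\tau^2}N+\frac{\tau^2t^2}3,$$
$$E\xi^3=\pi^3s^2+\tau^3t^2+\frac32\tau tv,\qquad E\xi^4=3v^2 .$$
The remainder after four terms of the Taylor series of $\ln(1+\xi)$ is at most $C|\xi|^5(1+(1+\xi)^{-1/4})$. We have $1+\xi\ge\tau Z_p/p$ and $E\xi^{10}\le C\epsilon^5$. By (7) and the Cauchy–Schwarz inequality, the remainder has mean $O(\epsilon^{5/2})$.

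Thus, apart from terms not depending on $p$ and an error $O(p\epsilon^2+\epsilon^{5/2})$,
$$E\ln(1+\xi)=\frac\pi2(\tau t-\pi s)+\Big[-\frac{\tau^2t^2}6+\frac{\pi^3s^2+\tau^3t^2}3+\frac{\tau tv}2-\frac{3v^2}4\Big].$$
Both $\pi s$ and $v$ equal $\tau t+O(\Delta_n)$. The bracket is therefore
$$\tau^2t^2\big(-\tfrac16+\tfrac13+\tfrac12-\tfrac34\big)+O(\epsilon\Delta_n)=-\tfrac1{12}\tau^2t^2+O(\epsilon\Delta_n).$$
The same computation with $(\pi,\tau)$ replaced by $(0,1)$ gives $-t^2/12$ for $E\ln(Z_p/p)$, with the same conventions.

Insert both expressions in (16) and use $(1-\tau^2)/\pi=2-\pi$. This gives the stated main terms. Finally, $\epsilon^{5/2}\le C\sqrt\epsilon\,\Delta_n$ and $p\epsilon^2\le C\epsilon(1/n+1/N)\le C\epsilon(1/n+\Delta_n)$. □

### 4.2. Bounded expected counts

**Lemma 4.2.** Suppose $\min\{n,N\}\le Lk$ for a constant $L\ge1$. There is $\eta>0$ such that, in the model (3) with $\Theta=[\eta,1-\eta]$ and $\theta_o=4\eta$, we have $\widetilde\theta_n\le2\eta$ with probability at least $1/2$ for all large $n$.

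*Proof.* The constants in this proof do not depend on $\eta$. Put $\rho=\pi/\tau$. By (1), the sign of $J'$ in (15) is unchanged if $G$ is replaced by
$$H(a,q)=E\ln(1+\rho a/Z_q).$$
This function is concave and increasing in $a$, vanishes at $a=0$, and decreases in $q$. In particular $J$ is convex. It suffices to show that the block averages at $\theta=2\eta$ satisfy $\overline H_1<\overline H_2$ with probability at least $1/2$. Put
$$\lambda=n/k,\quad x_*=\max\{1,\lambda\},\quad f=\min\{1,\lambda\},\quad q_*=\frac3{2k},\quad T=f\,H(x_*/n,q_*).$$

*Step 1: the second block.* Concavity and monotonicity give
$$\overline H_2\ge H(x_*/n,q_*)\,\frac1{k_2}\sum_{i>k_1}\min\{n_i/x_*,1\}.$$
Each $n_i$ here is stochastically at least ${\rm Bin}(n,1/k)$. Since $\min\{y,1\}\ge y-y^2/4$, the last average has mean at least $f/2$. By the Efron–Stein inequality its variance is at most $n/(k_2x_*)^2\le3f^2/n$. Thus $\overline H_2\ge T/4$ with probability tending to one.

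*Step 2: the first block.* Jensen's inequality and subadditivity give
$$E\overline H_1\le\min\big\{H(4\eta/k,\,2\eta/k),\ 4\eta\lambda\,H(1/n,\,2\eta/k)\big\}.\tag{17}$$
We claim that $E\overline H_1\le C\eta\ln(1/\eta)\,T$.

Suppose first that $N\le Lk$. Let $\Gamma(y)=E\ln(1+\rho y/U)$. Then $H(a,q)\le\Gamma(Na)$ for all $q$. Considering only the event $Y'=0$ gives $H(a,q_*)\ge e^{-3L}\Gamma(Na)$. If $\lambda\le1$, the claim follows from the second bound in (17). If $\lambda>1$, it follows from the first, because $\Gamma(y)\asymp y\ln(e+1/y)$ on $(0,L]$.

Otherwise $N>Lk$ and $\lambda\le L$. Using $\ln(1+y)\le2\ln(1+\sqrt y)$, (7) and Jensen's inequality, we get
$$H(1/n,2\eta/k)\le2\ln\big(1+C(\eta\lambda)^{-1/2}\big)\le C\ln(1/\eta)\ln(1+1/\lambda).$$
Since $EZ_{q_*}\le2/k$, Jensen's inequality also gives $H(x_*/n,q_*)\ge c\ln(1+1/\lambda)$. As $\lambda\le Lf$, the second bound in (17) proves the claim.

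For small $\eta$, Markov's inequality now gives $\overline H_1<T/4$ with probability at least $3/4$. Together with Step 1 this proves the lemma. □

### 4.3. Consistency and equivalence

**Proposition 4.3.** Let $\pi$ stay in a compact subset of $(0,1)$, and let $k\ge3$ and $N$ be arbitrary sequences. The following hold for the JSD estimate.

1. It is consistent in every regular sequence of models if and only if $k=o(\min\{n,N\})$.
2. In that case, with $p_i$ and $\nabla p_i$ evaluated at $\theta_o$,
$$\widetilde\theta_n-\widehat\theta_n=I^{-1}\sum_i\Big(\frac A{p_i}+\frac B{p_i^2}\Big)\nabla p_i+o_P(n^{-1/2}+\Delta_n).\tag{18}$$
3. It is equivalent to the MLE in every regular sequence of models if and only if $\sqrt n\,\Delta_n\to0$.

When the condition in 1 or 3 fails, the corresponding property fails in the model (3), for suitable $\eta$ and $\theta_o$.

*Proof.* Part 1 follows from Proposition 3.2 and from Lemma 4.2 applied along a subsequence. Part 2 follows from Proposition 3.2 and Lemma 4.1. The sum in (18) is $O(\Delta_n)$, which proves sufficiency in part 3.

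For necessity, part 1 lets us assume that $\Delta_n\to0$ and that $\sqrt n\Delta_n\ge c$ along a subsequence. In the model (3) put $x=1/\theta_o$ and $y=1/(1+\beta(1-\theta_o))\in[2/3,1]$. The sum in (18) equals
$$\frac{k_1}k(x-y)\big[Ak+Bk^2(x+y)\big].$$
For $\theta_o=1/4$ and $\theta_o=1/2$ we have $x-y\ge1$, and the two values of $x+y$ differ by at least $5/3$. For at least one of these two choices, the sum thus has modulus at least $c(|A|k+Bk^2)\ge c\Delta_n$. With that choice, (18) excludes equivalence. □

**Corollary 4.4.** Under the assumptions of Proposition 4.3, equivalence in every regular sequence of models

1. holds for $N=\infty$ if and only if $k=o(n^{1/2})$;
2. holds for $N=n$ and $\pi=1/2$ if and only if $k=o(n^{3/4})$;
3. requires $k=o(n^{3/4})$ and $|1-\tau n/(\pi N)|=o(\sqrt n/k)$, whatever $N$ is.

*Proof.* Substitute in $\Delta_n$. For part 3 use also $(k/n)^2\le\epsilon^2\le C\Delta_n$. □

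For example, with $k=\lfloor n^{2/3}\rfloor$ and $\pi=1/2$, simulated samples of size $n$ give equivalence. Simulated samples of size $2n$ do not, and neither do the exact probabilities.

**Example 4.5.** Let $p_i(\theta)\propto e^{-\theta(i-1)/k}$. This is the model of [5, Section 6] with a rescaled parameter, and it is regular on compact intervals. Let $\mu(\theta)$ be the mean of $(i-1)/k$ under $P_\theta$. For $N=\infty$, the leading term of (18) is
$$\frac{\pi k}{2nI}\big(\mu(0)-\mu(\theta_o)\big).$$
It is positive for $\theta_o>0$ and proportional to $\pi$. This agrees with the overestimation reported in [5], and with the growth of the errors with $\pi$ in Table 1 there.

## 5. SYMMETRIC DIVERGENCES AND THE TRIANGULAR DISCRIMINATION

From now on $N=n$. A smooth symmetric divergence can be written as
$$\gamma(a,b)=(a+b)\,F\Big(\frac{a-b}{a+b}\Big),$$
with $F$ even and convex on $[-1,1]$, $F(0)=0$ and $F''(0)=2$. Here $\psi'(x)=4x(1+x)^{-3}F''\big(\frac{x-1}{x+1}\big)$, so every polynomial $F$ of this kind is smooth. The choice $F(u)=u^2$ gives the triangular discrimination $\sum_i(p_i-q_i)^2/(p_i+q_i)$. The normalized symmetric JSD has $F(u)=u^2+u^4/6+\cdots$, see [16].

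Let $X,Y$ be independent ${\rm Bin}(n,p)$ variables, and put $T=X+Y$ and $S=X-Y$. Given $T=t$, $S$ is the sum of $t$ draws without replacement from $n$ plus signs and $n$ minus signs. Hence
$$w(t):=E[\,tF(S/t)\mid T=t\,],\qquad w(0):=0,$$
does not depend on $p$. By symmetry, $X$ and $Y$ contribute equally to the derivative of $E\gamma(X/n,Y/n)$ with respect to $p$. Therefore
$$g(p)=-\frac1{2n}\,\frac d{dp}E\,w(T).\tag{19}$$

**Proposition 5.1.** Let $N=n$, let the models be regular, and put $p_{\min}=\min_ip_i(\theta_o)$. The estimate based on the triangular discrimination is equivalent to the MLE whenever $np_{\min}-\frac14\ln n\to\infty$. In particular, this holds if $k\le n/(K\ln n)$.

*Proof.* We have $E[S^2\mid T=t]=t(2n-t)/(2n-1)$. So $w(t)=(2n-t)/(2n-1)$ for $t\ge1$, and
$$E\,w(T)=\frac{2n}{2n-1}\big(1-p-(1-p)^{2n}\big).$$
By (19),
$$g(p)=\frac{1-2n(1-p)^{2n-1}}{2n-1}.\tag{20}$$
Thus $|b_n|\le Ce^{-2np_{\min}}=o(n^{-1/2})$. The hypothesis implies $k=o(n)$, so Proposition 3.2 applies. □

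For other symmetric divergences, the threshold is set by the order of contact with $u^2$.

**Proposition 5.2.** Let $N=n$ and $k=o(n)$. Fix a smooth symmetric divergence with
$$F(u)=u^2+\kappa u^{2r}+O(u^{2r+2}),$$
where $\kappa\ne0$ and $r\ge2$ is an integer. Its estimate is equivalent to the MLE in every regular sequence of models if and only if $k=o(n^{1-1/(2r)})$.

*Proof.* We first show that, for fixed $j$ and $1\le t\le2n$,
$$E[S^{2j}\mid T=t]=(2j-1)!!\,t^j+O(t^{j-1}+t^{j+1}/n).$$
Expand $S^{2j}$ in the drawn signs. The terms in which every draw has an even exponent contribute $(2j-1)!!\,t^j+O(t^{j-1})$. For $l\ge1$ there are $O(t^{j+l})$ terms in which exactly $2l$ draws have odd exponents. Each of them has mean $(-1)^l\binom nl/\binom{2n}{2l}=O(n^{-l})$. This proves the formula.

Using it with $j=r$ and $j=r+1$, we obtain, for $t\ge1$,
$$w(t)=\frac{2n-t}{2n-1}+\kappa(2r-1)!!\,t^{1-r}+e(t),\qquad|e(t)|\le C(t^{-r}+1/n).$$
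We take all three terms to be zero at $t=0$ and insert them in (19).

The first term gives (20). By (4), the second gives $\kappa(2r-1)!!\,(r-1)(2np)^{-r}(1+o(1))$; the negative moments in (4) supply the uniform integrability. The third contributes, in modulus,
$$\frac{|{\rm Cov}(e(T),T)|}{2np(1-p)}\le\Big(\frac{E\,e(T)^2}{2np(1-p)}\Big)^{1/2}=o\big((k/n)^r+1/n\big).$$
Consequently, uniformly on $\mathcal Q$,
$$g(p)=\frac1{2n-1}+\frac{\kappa(r-1)(2r-1)!!}{(2np)^r}+o\big((k/n)^r+1/n\big).\tag{21}$$

So $|b_n|\le C((k/n)^r+1/n)$ in every regular sequence. In the model (3) with $\theta_o=1/2$, (15) gives $|b_n|\ge c(k/n)^r-o(1/n)$. By Proposition 3.2, the criterion is $\sqrt n\,(k/n)^r\to0$. □

For the JSD, $r=2$ and $\kappa=1/6$, so the middle term of (21) is $1/(8n^2p^2)$. This agrees with Lemma 4.1, which was derived by a different method.

Every $r\ge2$ occurs, for instance with $F(u)=u^2+u^{2r}$. If $F$ is real analytic on $(-1,1)$ and differs from $u^2$, then some finite $r$ applies. Among fixed smooth symmetric divergences with analytic $F$, the triangular discrimination is thus the only one that tolerates $k=\lfloor n^a\rfloor$ for every $a\in(0,1)$.

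## 6. A LOWER BOUND FOR ALL ϕ-DIVERGENCES

We now show that the order $n/\ln n$ in Proposition 5.1 cannot be improved. No smoothness or symmetry is assumed, and $\phi$ may be tuned to $n$, to $k$ and to the model.

**Proposition 6.1.** For every $\alpha\in(0,1/2)$ there is $C_\alpha$ with the following property. Let $N=n$ and $k\ge C_\alpha n/\ln n$, and consider the model (3) on $\Theta=[1/8,7/8]$. For every sequence of divergence functions $\phi_n$ with $\phi_n(0)+\phi_n^*(0)<\infty$, there are true values $\theta_o=\theta_{o,n}\in[1/4,1/2]$ such that
$$P\big(|\widetilde\theta_n-\theta_o|\ge n^{-\alpha}\big)\to1 .$$

*Proof.* Subtracting a supporting line and rescaling, we may assume that $\phi=\phi_n\ge0$ and $\phi(0)+\phi^*(0)=1$. Put $\lambda=n/k$. The constants $c,C$ in this proof are absolute.

*Step 1: bounds valid for every $\phi$.* For integers $x,y\ge0$ let
$$d(x,y)=\gamma(x,y)-\gamma(x,y+1)+\phi(0).$$
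The function $\gamma$ is convex and positively homogeneous, hence subadditive. This gives $d\ge0$. Convexity in $y$ and $\gamma\ge0$ give $d(x,y)\le d(x,0)\le x\phi^*(0)+\phi(0)$. Also $d(0,y)=0$ and $\gamma(1,1)=0$. Therefore
$$0\le d(x,y)\le x,\qquad d(1,0)=1.\tag{22}$$

Let $h(x,q)=E\,d(x,Y')$ with $Y'\sim{\rm Bin}(n-1,q)$. Let $\Psi(\theta)$ be the average of $h(n_i,p_i(\theta))$ over the first block minus its average over the second. By (4), $-J'=(k_1/k)\Psi$.

By (4) and (22), $|\partial_qh(x,q)|\le nx$ and $|h(x+1,q)-h(x,q)|\le x+1$. The first bound with $\sum_in_i=n$, and the second with the Efron–Stein inequality, give
$$\sup_\theta|\Psi'(\theta)|\le C\lambda^2,\qquad{\rm Var}\,\Psi(\theta_o)\le C\lambda^2(1+\lambda)^2/n.\tag{23}$$

*Step 2: a polynomial.* Define $f(z)=\lambda^{-1}E\,h(X,z/k)$ with $X\sim{\rm Bin}(n,z/k)$. This is a polynomial in $z$. By (22), $f(0)=0$ and $f'(0)=1$. Taking absolute values in the two binomial sums gives, for complex $z$,
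$$|f(z)|\le|z|\big(|z/k|+|1-z/k|\big)^{2n-2}\le|z|\,e^{4\lambda|z|}.$$
Put $\Lambda(u)=f(1-u)-f(1+\beta u)$. Then
$$E\,\Psi(\theta_o)=\lambda\,\Lambda(1-\theta_o),\qquad|\Lambda(u)|\le8e^{16\lambda}\quad(|u|\le3).\tag{24}$$

*Step 3: $\Lambda$ is not small on a disc.* Let $M=\max_{|u|\le2}|\Lambda(u)|$. As $\Lambda(0)=0$, the Schwarz lemma gives $|\Lambda(u)|\le M|u|/2$ on this disc. Since $\beta\le1/2$, a telescoping sum yields
$$|f(1-u)-f(1)|=\Big|\sum_{j\ge0}\Lambda\big((-\beta)^ju\big)\Big|\le2M\qquad(|u|\le2).$$
In particular $|f(z)-f(1)|\le2M$ for $|z|\le1$. Cauchy's estimate gives $1=|f'(0)|\le2M$.

*Step 4: $\Lambda$ is not small on an interval.* Let $\mathcal I=[1/2,3/4]$ and $M_0=\max_{\mathcal I}|\Lambda|$. In the domain $\{|u|<3\}\setminus\mathcal I$, the harmonic measure of $\mathcal I$ has a positive minimum $\omega$ on the circle $|u|=2$.

The two-constants theorem [15, Section 4.3] bounds $\ln|\Lambda|$ by the average, with respect to harmonic measure, of its bounds on the two boundary components. With the maximum principle and (24), it gives
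$$\tfrac12\le M\le M_0^{\,\omega}\,(8e^{16\lambda})^{1-\omega}.$$
Hence $M_0\ge ce^{-C\lambda}$.

*Step 5: conclusion.* Choose $\theta_o$ so that $1-\theta_o\in\mathcal I$ attains $M_0$. Choose $C_\alpha$ so large that $\lambda\le C_\alpha^{-1}\ln n$ implies $M_0\ge cn^{-\alpha/2}$. By (23), (24) and Chebyshev's inequality,
$$|\Psi(\theta_o)|\ge\tfrac c2\,\lambda\,n^{-\alpha/2}$$
with probability tending to one. On this event, (23) shows that every zero of $\Psi$ in $\Theta$ is at distance at least $c\,n^{-\alpha/2}/\lambda$ from $\theta_o$. This exceeds $n^{-\alpha}$ for large $n$. A minimizer of $J$ is either a zero of $\Psi$ or an endpoint of $\Theta$, and the endpoints are at distance at least $1/8$ from $\theta_o$. □

**Observation 6.2.** Divergences of infinite range offer no escape. If $\phi^*(0)=\infty$, then $J\equiv\infty$, because an observed category is missed by the simulation with positive probability. If $\phi(0)=\infty$, then $J\equiv\infty$ as soon as some category is unobserved.

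In the setting of Proposition 6.1 with $C_\alpha\ge4$, the expected number of unobserved categories is at least $ke^{-3\lambda}\to\infty$. Their indicators are negatively correlated. By Chebyshev's inequality, some category is unobserved with probability tending to one.

## 7. DISCUSSION

In regular models, the consistency proved in [5] for a fixed alphabet persists exactly as long as $k=o(\min\{n,N\})$. Equivalence to the MLE at the scale $n^{-1/2}$ ends much earlier. For $k\ge\sqrt n$ it requires the weight of the JSD to be matched to the sample sizes, $\pi\approx n/(n+N)$. Even then it is limited to $k=o(n^{3/4})$. With equal sample sizes, replacing the JSD by the triangular discrimination extends the range to order $n/\ln n$, and no ϕ-divergence extends it further.

The results concern the expected divergence (2), so they do not describe the additional Monte Carlo error of an average over a small number of simulated samples. The positive results need category probabilities of comparable size. Section 4 does not cover weights tending to 0 or 1. Section 6 assumes $N=n$, does not cover discrepancies other than ϕ-divergences, and leaves open the best constant in front of $n/\ln n$.
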